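# HOW MUCH PRECISION MEAN AGGREGATION NEEDS: DEGREE THRESHOLDS FOR CATEGORICAL POISSON NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact mean of one-hot messages carries asymptotically all Fisher information about the expected degree $\lambda$ of a Poisson neighborhood. Noise well above $1/\lambda$ is known to destroy this signal. We determine how much precision the signal needs. We consider one aggregation step as $\lambda\to\infty$, with a fixed number $K\ge2$ of categories whose probabilities are bounded away from zero. For every such composition, we give the resolution threshold for full retention, up to constant factors, in terms of the successive minima of an explicit lattice. The same threshold governs additive noise, deterministic rounding, and Lipschitz readouts. For almost every fixed composition it is $\lambda^{-1-1/(2(K-1))}$: retention tends to one well below this scale and to zero well above it. Integer relations among the probabilities change the answer. One relation creates a plateau of partial retention, exceeding 18% for balanced binary messages. Two independent relations move the threshold to $1/\lambda$. For binary messages with a fixed irrational probability, we also show that readouts with $o(\lambda)$ affine pieces recover asymptotically nothing, whatever their weights, and that this order is optimal.

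## 1 Introduction

A graph neural network (GNN) that averages one-hot messages outputs a vector of fractions, and their denominators carry evidence about degree. Anonymous (2026) quantified this evidence for Poisson neighborhoods of expected degree $\lambda$. Exact proportions retain asymptotically all degree information (their Thm. 3). Readouts with bounded offsets and Lipschitz constants recover asymptotically none of it (their Thm. 4). Noise of scale $1/\lambda\ll\tau\ll1/\sqrt\lambda$ makes local degree shifts undetectable (their Thm. 5).

These results leave open every resolution between $1/\lambda$ and exact arithmetic. The scale $1/\lambda$ is a natural candidate for the threshold, since it is the spacing of the proportions available at one degree. However, about $\sqrt\lambda$ degrees are plausible, and their grids overlap. A perturbation too small to blur any single grid may still hide which grid an observation came from.

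In this work, we find how far the two negative results can be improved, and we construct readouts showing that they can be improved no further. We ask three questions: at what resolution full retention begins, what survives at coarser resolution, and how complex a readout must be to recover the signal. Throughout, the number $K$ of categories is fixed and their probabilities are bounded away from zero.

Our main contributions are:

- **A precision threshold for every composition.** We define a scale $\tau_*$ from a $K$-dimensional lattice. Retention tends to one when $\tau\ll\tau_*$ and stays bounded away from one when $\tau\gg\tau_*$. No Diophantine assumption is needed, and the composition may vary with $\lambda$ (Thm. 1).
- **Erasure far below the count grid.** For almost every fixed composition, $\tau_*\asymp\lambda^{-1-1/(2(K-1))}$ and retention vanishes when $\tau\gg\tau_*$. This lowers the known erasure scale by a power of $\lambda$ and extends erasure to rounding without dither (Cors. 4 and 5).
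- **Compositions at which no improvement is possible.** If the probabilities satisfy an integer relation, a positive fraction survives at every resolution $\tau\ll1/\lambda$. We compute the resulting plateau. With two independent relations, asymptotically everything survives (Prop. 2; Cor. 4).
- **Matching bounds for readouts.** The bounded Lipschitz constant in the earlier result can be replaced by $o(\sqrt\lambda)$ at every composition, and by $o(\lambda^{K/(2(K-1))})$ at almost every fixed composition. Both orders are optimal. For $K=2$ we also determine the required number of affine pieces (Cor. 6; Thm. 7).

The precision that a mean needs is therefore an arithmetic property of the message distribution. With three categories, the composition $(.2,.3,.5)$ needs about $\log_2\lambda$ bits per coordinate, while almost every composition near it needs about $\frac54\log_2\lambda$.

## 2 Related Work

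**Degree information in aggregation.** Xu et al. (2019) describe the multisets that a mean confuses, and Corso et al. (2020) restore cardinality with degree scalers. Our starting point is Anonymous (2026), whose model, retention measure, and score-projection identity we adopt. Their proof of erasure compares jittered counts with a Gaussian. We also use an auxiliary jitter, but ours can be much narrower than a count cell, so the grid structure remains and must be analyzed. They study deterministic rounding numerically and find $2\log_2\lambda$ bits sufficient in their binary examples. We prove that the binary threshold is $\frac32\log_2\lambda$ bits.

**Fine-scale statistics of rational points.** The closest mathematical work is Aggarwal et al. (2026). They study rational points in $\mathbb R^d$ with denominators in $[Q-\Delta,Q]$, inside a window of width $\epsilon$. They obtain limit laws at the mean spacing $Q^{-1}\Delta^{-1/d}$ when $\epsilon\Delta^{1/d}$ has a limit in $(0,\infty]$. When that limit is finite, windows with rational centers have different laws. Our problem corresponds to $d=K-1$, $Q\asymp\lambda$, $\Delta\asymp\sqrt\lambda$, and $\epsilon\asymp\lambda^{-1/2}$. Our generic threshold is their mean spacing. For $K=2$, their theorem already exhibits the scale $\lambda^{-3/2}$ and a rational–irrational distinction at that scale. For $K\ge3$, our windows have $\epsilon\Delta^{1/d}\to0$ and fall outside their theorem. We instead measure information about the denominator, including at scales far above the mean spacing, and we show that the mean spacing can be the wrong threshold.

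**Ratios of counts and lattice methods.** Spikes at simple fractions in ratios of counts are documented by Johnston et al. (1995) and Trifonov et al. (2011). The principle that sublattices of every rank control the appearance of short vectors comes from quantitative nondivergence (Kleinbock & Margulis, 1998). It motivates our formula for $\tau_*$, although our proofs need only classical geometry of numbers. Counting affine pieces is a standard route to ReLU lower bounds (Telgarsky, 2016).

## 3 Preliminaries and Setup

**Neighborhood model.** Fix $K\ge2$ and $\kappa>0$, and put $d=K-1$. The category counts $N_b\sim\mathrm{Pois}(\lambda p_b)$ are independent, with $\sum_bp_b=1$ and all $p_b\ge\kappa$. The degree is $N=\sum_bN_b$. We write $C$ and $p$ for the first $d$ counts and probabilities. The mean aggregate is $R=C/N$, with $R=0$ when $N=0$. Other conventions for this event of probability $e^{-\lambda}$ give the same limits. Set

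$$\varepsilon=\lambda^{-1/2},\qquad Z=\varepsilon(N-\lambda),\qquad X=(R-p)/\varepsilon,\qquad \Sigma=\mathrm{diag}(p)-pp^\top .$$

Let $Z_0\sim\mathcal N(0,1)$ and $G\sim\mathcal N(0,\Sigma)$ be independent. The pair $(Z,X)$ is asymptotically distributed as $(Z_0,G)$.

**Retention.** Let $H$ be the output of a channel that is held fixed when the likelihood is differentiated. Its score is the conditional mean of the full score (Anonymous, 2026, Prop. 1). The fraction of Fisher information about $\lambda$ that it retains is therefore

$$\eta(H)=\mathbb E\big[\mathbb E[Z\mid H]^2\big]=\sup_f\ \mathbb E\big[2Zf(H)-f(H)^2\big]. \tag{1}$$

The last expectation is the fraction *recovered* by the readout $f$.

**Three limits on resolution.** For $\tau>0$, the symbol $\eta_\tau$ denotes any one of the following quantities.

1. *Noise:* $\eta(R+\tau W)$, where $W$ is independent of the counts and has a fixed Lebesgue density on $\mathbb R^d$.
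2. *Rounding:* $\eta(H)$, where $H$ records the cell of each of the first $d$ proportions, or of all $K$. The cells partition the line into intervals with lengths between $\tau$ and a fixed multiple of $\tau$.
3. *Readout:* the supremum of $\mathbb E[2Zf(R)-f(R)^2]$ over all $(1/\tau)$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$.

Only cells meeting $[\kappa/2,1]$ matter asymptotically. The second case thus includes fixed-point and floating-point output rounding to $b$ bits, with $\tau\asymp2^{-b}$.

**Notation.** Limits are taken along a sequence $\lambda\to\infty$. Both $\tau$ and $p$ may depend on $\lambda$ unless stated otherwise. We write $a\ll b$ for $a/b\to0$ and $a\lesssim b$ for $a=O(b)$. Constants may depend on $K$, $\kappa$, and parameters declared fixed. The Euclidean norm is $|\cdot|$, the distance to the nearest integer is $\|\cdot\|_{\mathbb Z}$, and $e(t)=e^{2\pi it}$.

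## 4 A Lattice Determines the Required Precision

This section describes retention as a function of resolution. We first show how an integer relation produces a robust degree signal. We then collect all approximate relations in a lattice, state the main theorem, and evaluate it at fixed compositions.

### 4.1 An Integer Relation Reveals Degree Modulo a Period

Take $k\in\mathbb Z^d$ and $a\in\mathbb Z$, and put $s=\sqrt\lambda(k\cdot R-a)$. Since $N(k\cdot R-a)$ is an integer and $N=\lambda+\sqrt\lambda Z$,

$$\sqrt\lambda\,s\equiv-sZ\pmod 1. \tag{2}$$

For fixed $k$, the left side can be read from $R$ at any resolution finer than $1/\lambda$. If $k\ne0$ and $k\cdot p=a$, then $s$ has order one, and the observer learns $Z$ modulo a period of order one. If $|s|$ is large, the period is too short to be useful. We measure the value of this observation by

$$\psi(s)=\mathbb E\big[\mathbb E[Z_0\mid sZ_0\bmod1]^2\big],\qquad s\neq0 .$$

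Exact and approximate relations correspond to short vectors in the lattice

$$\mathcal L=\big\{\big(k,\ \sqrt\lambda\,(k\cdot p-a)\big):k\in\mathbb Z^d,\ a\in\mathbb Z\big\}\subset\mathbb R^K .$$

For $\ell=(k_\ell,\beta)\in\mathcal L$, write $\ell(x)=k_\ell\cdot x+\beta$. The variable $s$ above is then $\ell(X)$.

Let $\mu_1\le\dots\le\mu_K$ be the successive minima of $\mathcal L$. Thus $\mu_i$ is the smallest radius of a centered ball containing $i$ linearly independent lattice vectors. Let $v$ be any shortest nonzero vector, and define

$$J_*=\min_{2\le q\le K}(\mu_1\cdots\mu_q)^{1/(q-1)},\qquad \tau_*=\frac1{\lambda J_*},\qquad \Psi_\lambda=\mathbb E\,\psi\big(v(G)\big). \tag{3}$$

### 4.2 Retention Has at Most Three Phases

***Theorem* 1.** *In the model of Sec. 3, the following statements hold for noise, rounding, and readouts.*

*(a) If $\tau\gg1/\lambda$, then $\eta_\tau\to0$.*

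*(b) If $\tau\gg\tau_*$, then $\eta_\tau\le\Psi_\lambda+o(1)$. If $\tau_*\ll\tau\ll1/\lambda$, then $\eta_\tau=\Psi_\lambda+o(1)$.*

*(c) If $\tau\ll\tau_*$, then $\eta_\tau\to1$.*

Between $1/\lambda$ and $\tau_*$, additional precision has no first-order value. All the available degree information comes from the single congruence (2) associated with $v$. The upper bounds are proved in App. B and the lower bounds in App. C.

The next proposition shows that the middle phase never gives full retention, so $\tau_*$ is always a threshold (the proof is in App. A). For $\sigma>0$, write $\Psi(\sigma)=\mathbb E\,\psi(\sigma Z_0)$.

***Proposition* 2** (Plateau height)**.** *We have $\limsup\Psi_\lambda<1$, and $\Psi_\lambda\to0$ if and only if $\mu_1\to\infty$. Moreover, $0<\Psi(\sigma)<1$ for all $\sigma>0$, and $0.18/\sigma<\Psi(\sigma)\lesssim1/\sigma$ for $\sigma\ge1$.*

A relation need not be exact to have an effect. If $p$ stays within $O(\lambda^{-1/2})$ of a fixed rational hyperplane, then $\mu_1$ is bounded and $\Psi_\lambda$ stays bounded away from zero.

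### 4.3 Integer Relations Classify Fixed Compositions

For fixed $p$, let $\rho$ be the rank of the group $\{k\in\mathbb Z^d:k\cdot p\in\mathbb Z\}$. It counts the independent integer relations satisfied by $p$.

***Proposition* 3** (Threshold location)**.** *Let $p$ be fixed.*

*(i) Always $1\le J_*\lesssim\lambda^{1/(2d)}$. If $K=2$, then $J_*\asymp\sqrt\lambda$.*

*(ii) If $\rho\ge2$, then $J_*\asymp1$. If $\rho\le1$, then $J_*\to\infty$.*

*(iii) If $\rho=0$, then $\mu_1\to\infty$. If $\rho=1$ and $k_0$ generates the group, then $\Psi_\lambda=\Psi\big(\sqrt{k_0^\top\Sigma k_0}\big)$ for all large $\lambda$.*

*(iv) Let $K\ge3$. If $\|k\cdot p\|_{\mathbb Z}\gtrsim|k|^{-d-1/(d-1)}$ for all nonzero $k\in\mathbb Z^d$, then $J_*\asymp\lambda^{1/(2d)}$. Lebesgue-almost every $p$ satisfies this condition.*

The proof is in App. D. Together with Thm. 1 and Prop. 2, it gives the following phase diagram.

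***Corollary* 4.** *For fixed $p$, the threshold and the limit in the middle phase are as follows. When $\rho=0$, $\eta_\tau\to0$ on the whole range $\tau\gg\tau_*$.*

| Composition | Order of $\tau_*$ | $\lim\eta_\tau$ for $\tau_*\ll\tau\ll1/\lambda$ |
|---|---|---|
| $K=2$, $p$ irrational | $\lambda^{-3/2}$ | $0$ |
| $K=2$, $p=a/b$ in lowest terms | $\lambda^{-3/2}$ | $\Psi\big(\sqrt{a(b-a)}\big)$ |
| $K\ge3$, almost every $p$ | $\lambda^{-1-1/(2(K-1))}$ | $0$ |
| $K\ge3$, $\rho=0$ | $o(1/\lambda)$, given by (3) | $0$ |
| $K\ge3$, $\rho=1$ | $o(1/\lambda)$, given by (3) | $\Psi\big(\sqrt{k_0^\top\Sigma k_0}\big)$ |
| $K\ge3$, $\rho\ge2$ (including all rational $p$) | $1/\lambda$ | no middle phase |

For binary messages, the middle limit resembles Thomae's function. It vanishes at irrational $p$, has order $1/b$ at $p=a/b$, and exceeds $0.18$ at $p=1/2$.

The table also says exactly when the erasure scale $1/\lambda$ can be lowered. If $\rho=0$, some $\tau\ll1/\lambda$ erases the signal. If $\rho\ge1$, no such $\tau$ does.

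The condition in Prop. 3(iv) cannot be replaced by $\rho=0$. For $K\ge3$ and $\tau=\lambda^{-\alpha}$ with $1<\alpha<1+1/(2d)$, a residual set of compositions has $\liminf\eta_\tau=0$ and $\limsup\eta_\tau=1$ along integer $\lambda$ (App. D).

Erasure also holds for testing, which extends Cor. 10 of Anonymous (2026).

***Corollary* 5** (Degree testing)**.** *Suppose $\mu_1\to\infty$ and $\tau\gg\tau_*$, and fix $h\in\mathbb R$. Hold the composition and the noise or rounding channel equal under expected degrees $\lambda$ and $\lambda+h\sqrt\lambda$. The total variation distance between the two laws of one output tends to zero.*

**Comparison with reported values.** At $\lambda=256$, the binary threshold $\frac32\log_2\lambda$ equals 12 bits. For $p=.35$, Table 2 of Anonymous (2026) reports retention $.024$ at 10 bits, $.141$ at 12 bits, and $.833$ at 16 bits, against $.839$ for the exact mean. The transition is consistent with the theorem, although one value of $\lambda$ cannot test an exponent.

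## 5 Successful Readouts Need Polynomial Steepness

We now keep the mean exact and restrict the readout. Anonymous (2026) bounds the Lipschitz constant $M$ of a readout as a function of the standardized input, which is $X$ up to whitening. This corresponds to $\tau\asymp1/(M\sqrt\lambda)$, so Thm. 1 and Props. 2 and 3 give the following.

***Corollary* 6.** *Fix $p$, and let $\eta^M$ be the supremum of the fractions recovered by $M$-Lipschitz functions of $X$.*

*(i) If $M\ll\sqrt\lambda$, then $\eta^M\to0$.*

*(ii) If $M\gg\sqrt\lambda$, then $\liminf\eta^M>0$ when $\rho\ge1$, and $\eta^M\to1$ when $\rho\ge2$.*

*(iii) If $M\ll\lambda^{K/(2(K-1))}$, then $\eta^M\to0$ for almost every $p$.*

*(iv) If $M\gg\lambda^{K/(2(K-1))}$, then $\eta^M\to1$ for every $p$.*

A small network can be steep if its weights are large. For binary messages, steepness alone does not suffice.

***Theorem* 7.** *Let $K=2$. Let $\eta^{[P]}$ be the supremum of the fractions recovered by functions of $R$ that are affine on each of at most $P$ intervals partitioning the line. No continuity or coefficient bound is imposed. Then Thm. 1 holds for $\eta^{[P]}$ with $\tau=1/(P\sqrt\lambda)$. In particular, $\eta^{[P]}\to1$ if $P\gg\lambda$, and for fixed irrational $p$, $\eta^{[P]}\to0$ if $P\ll\lambda$.*

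The proof is in App. E. A scalar-input ReLU network with $L$ hidden layers of width $w$ has at most $(w+1)^L$ pieces, because each layer splits each piece at most $w$ times. At fixed depth and fixed irrational $p$, recovering any fixed positive fraction therefore requires $w\gtrsim\lambda^{1/L}$, regardless of the weights or training method. Step functions are also covered. At such $p$, even an optimally placed interval quantizer needs $\log_2\lambda-O(1)$ bits to retain a fixed positive fraction.

## 6 Conclusion

We determined the precision at which a categorical Poisson mean retains degree information. One lattice gives the threshold for every interior composition, and its shortest vector gives the information that survives at coarser resolution. For almost every fixed composition, the earlier negative results on noise and readouts improve by a power of $\lambda$. At compositions satisfying an integer relation, the erasure scale $1/\lambda$ cannot be lowered.

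**Limitations:** The results are asymptotic and concern one aggregation step with fixed $K$. We do not compute the transition curves at $\tau\asymp\tau_*$ or, when a plateau is present, at $\tau\asymp1/\lambda$. Our readouts depend on the reference values of $\lambda$ and $p$, and we do not claim that training finds them.

---

**Appendix overview.** App. A gives two preliminary lemmas and proves Prop. 2. App. B proves the upper bounds in Thm. 1 and Cor. 5. App. C constructs the matching readouts. App. D treats fixed compositions, and App. E treats piecewise affine readouts.

## A Stability, Short Relations, and the Plateau

We first show that retention is stable under small changes in total variation. We then show that, at resolutions coarser than $\tau_*$, a typical observation nearly satisfies no relevant relation other than $v$ and its multiples.

For bounded $g$, define

$$\eta_g(H)=\mathbb E\big[\mathbb E[g(Z)\mid H]^2\big]=\sup_{|f|\le\|g\|_\infty}\mathbb E\big[2g(Z)f(H)-f(H)^2\big]. \tag{4}$$

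Let $g_B$ denote clipping to $[-B,B]$.

***Lemma* 8.** *For $\lambda\ge1$, $|\eta(H)-\eta_{g_B}(H)|\le4/B$. If the laws of $(Z,H)$ and $(Z,H')$ have total variation distance $o(1)$, then $\eta(H)-\eta(H')\to0$. The same holds for $\eta_g$ with any fixed bounded $g$.*

*Proof.* Since $\mathbb EZ^4=3+1/\lambda\le4$, we have $\|Z-g_B(Z)\|_2\le2/B$. Conditional expectation is an $L^2$ contraction, and both conditional means have norm at most one. This gives the first claim. The integrands in (4) are uniformly bounded, which gives the claim for $\eta_g$. Taking $g=g_B$ and then $B\to\infty$ gives the claim for $\eta$. □

The lattice $\mathcal L$ has covolume $\sqrt\lambda$, and $\mu_1\ge1$ for $\lambda\ge1$. We use Minkowski's second theorem (Cassels, 1959, Ch. VIII) and the lattice-point bound of Henk (2002), in the forms

$$\sqrt\lambda\le\mu_1\cdots\mu_K\lesssim\sqrt\lambda,\qquad \#\{\ell\in\mathcal L:|\ell|\le Q\}\le2^{K-1}\prod_{i=1}^K\Big(1+\frac{2Q}{\mu_i}\Big). \tag{5}$$

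In particular, $\mu_1<\sqrt\lambda$ for large $\lambda$. Hence $k_v\ne0$, and $v(G)$ is a nondegenerate Gaussian.

***Lemma* 9.** *Fix $A>0$.*

*(i) If $\mu_1\to\infty$, then $\Pr(|v(G)|\le A)\to0$.*

*(ii) Suppose $1\le J\ll J_*$. With probability tending to one, every $\ell\in\mathcal L$ with $|k_\ell|_\infty<J$ and $|\ell(G)|\le A$ belongs to $\mathbb Zv$. If also $\mu_1\to\infty$, then with probability tending to one the only such vector is zero.*

*Proof.* Fix $B$. We claim that for every nonzero $\ell$,

$$\Pr\big(|\ell(G)|\le A,\ |G|\le B\big)\lesssim1/|\ell|. \tag{6}$$

If $|k_\ell|\ge|\ell|/(2B+2)$, the density of $\ell(G)$ is $O(1/|\ell|)$, because the eigenvalues of $\Sigma$ are bounded below. Otherwise, on $|G|\le B$,

$$|\ell(G)|\ge|\ell|-(B+1)|k_\ell|>|\ell|/2 .$$

The event is then empty unless $|\ell|\le2A$, in which case (6) is trivial. Part (i) follows by taking $\ell=v$ and then letting $B\to\infty$.

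For (ii), let $\mu_2\le Q\le J_*$, and let $q\ge2$ be the number of minima that are at most $Q$. By (3) and (5),

$$\#\{\ell:|\ell|\le Q\}\lesssim\frac{Q^q}{\mu_1\cdots\mu_q}\le Q\Big(\frac Q{J_*}\Big)^{q-1}\le\frac{Q^2}{J_*}. \tag{7}$$

On $|G|\le B$, every vector under consideration has $|\ell|\le c_1J$ for a constant $c_1$, and $c_1J\le J_*$ for large $\lambda$. A lattice vector outside $\mathbb Zv$ is linearly independent of $v$, so it has length at least $\mu_2$.

Sum (6) over the shells $Q/2<|\ell|\le Q$ with $Q=2^{-i}c_1J\ge\mu_2$ and $i\ge0$. By (7), each shell contributes $O(Q/J_*)$. The total is $O(J/J_*)=o(1)$. Letting $B\to\infty$ proves the first statement. The second follows from (i), since $|jv(G)|\ge|v(G)|$ for every nonzero integer $j$. □

**Reduction to subsequences.** To prove a limit statement, it suffices to prove it along a further subsequence of every subsequence. In the next proof and in Apps. B, C, and E, we therefore assume that $p$ converges, and that either $\mu_1\to\infty$ or $v$ converges. In the latter case, $k_v$ is eventually a constant nonzero vector, and $v(G)$ converges in total variation to a nondegenerate Gaussian $S$. We take $S$ independent of $Z_0$. Then

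$$\Psi_\lambda\to\mathbb E\,\psi(S)=\mathbb E\big[\mathbb E[Z_0\mid S,\ -SZ_0\bmod1]^2\big]. \tag{8}$$

*Proof of Proposition 2.* The density of $sZ_0\bmod 1$ is $\vartheta_s(u)=\sum_je^{-2\pi^2s^2j^2}e(ju)$. The conditional mean of $Z_0$ at $u$ is $-s\vartheta_s'(u)/\vartheta_s(u)$. Hence $\psi(s)$ decays exponentially as $|s|\to\infty$. Also $\psi(s)<1$, because the conditional law of $Z_0$ charges infinitely many points. Projecting $Z_0$ onto the observable feature $\sin(2\pi sZ_0)$ gives

$$\psi(s)\ge\frac{\big(2\pi s\,e^{-2\pi^2s^2}\big)^2}{(1-e^{-8\pi^2s^2})/2}=8\pi^2s^2\sum_{j\ge0}e^{-4\pi^2s^2(2j+1)}>0. \tag{9}$$

If $\mu_1\to\infty$, Lemma 9(i) and the decay of $\psi$ give $\Psi_\lambda\to0$. If $v$ converges, the limit (8) lies in $(0,1)$. This proves the claims about $\Psi_\lambda$. Likewise $0<\Psi(\sigma)<1$, and integrability of $\psi$ gives $\Psi(\sigma)\lesssim1/\sigma$.

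Finally, put $t=8\pi^2\sigma^2$. Integrating (9) with $\mathbb E[Z_0^2e^{-uZ_0^2}]=(1+2u)^{-3/2}$ yields

$$\Psi(\sigma)\ge\sum_{j\ge0}\frac t{(1+t(2j+1))^{3/2}}\ge t^{-1/2}(1+1/t)^{-3/2}\sum_{j\ge0}(2j+1)^{-3/2}.$$

For $\sigma\ge1$, the prefactor exceeds $0.11/\sigma$. The last sum equals $(1-2^{-3/2})\zeta(3/2)>1.68$. □

## B Proofs of Information Loss

We perturb the counts by noise whose density is a Fejér kernel. This noise is too small for an observer at resolution $\tau$ to notice, but it removes all high frequencies. Poisson summation over the degree then turns the posterior into a sum over $\mathcal L$, and Lemma 9 eliminates every term outside $\mathbb Zv$.

For an integer $1\le J\le\lambda$, define the periodic kernel

$$\Phi_J(u)=\sum_{k\in\mathbb Z^d}c_J(k)e(k\cdot u),\qquad c_J(k)=\prod_{i=1}^d(1-|k_i|/J)_+ .$$

It is a probability density on $[-\frac12,\frac12)^d$ and is bounded by $J^d$. Let $U$ have this density, independently of the counts. Put $Y=(C+U)/N$, with $Y=U$ if $N=0$. Each one-dimensional factor of $\Phi_J$ is at most $1/(4Ju^2)$ for $|u|\le\frac12$, so $JU$ is tight. Therefore

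$$|Y-R|=O_{\Pr}\big(1/(\lambda J)\big). \tag{10}$$

Write $z_n=\varepsilon(n-\lambda)$. Let $\varphi$ be the standard normal density, and let $\gamma$ be the density of $p+\varepsilon G$. Let $\mathcal W$ be the space of continuous real functions that decay faster than every power. For $w\in\mathcal W$, define

$$D_w(y)=\varepsilon\sum_{n\in\mathbb Z}w(z_n)\Phi_J(ny).$$

***Lemma* 10.** *For $w\in\mathcal W$, we have $\int\gamma D_w\to\int w$ and $\limsup\int\gamma|D_w|\le\|w\|_1$. The joint density $\pi$ of $(N,Y)$ is within $o(1)$ in $L^1(\mathbb Z\times\mathbb R^d)$ of*

$$\tilde\pi(n,y)=\varepsilon\varphi(z_n)\gamma(y)\Phi_J(ny).$$

*Proof.* Uniformly over $n\ge\lambda/2$, the Gaussian characteristic function gives

$$\Big|\int\gamma(y)\Phi_J(ny)\,dy-1\Big|\le\sum_{k\ne0}e^{-2\pi^2n^2\varepsilon^2k^\top\Sigma k}=o(1).$$

The terms with $n<\lambda/2$ contribute at most $\lambda^d\varepsilon\sum_{n<\lambda/2}|w(z_n)|=o(1)$. Convergence of Riemann sums proves the first claim. The inequality $|D_w|\le D_{|w|}$ proves the second.

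For $n\ge1$, let $[ny]$ be the integer vector with $ny-[ny]\in[-\frac12,\frac12)^d$. Then

$$\pi(n,y)=n^d\Pr(N=n,\ C=[ny])\,\Phi_J(ny).$$

Fix $B$. By the Poisson and multinomial local limit theorems, both consequences of Stirling's formula, $\pi=(1+o(1))\tilde\pi$ uniformly on $|z_n|\le B$, $|y-p|\le B\varepsilon$. The limiting $\pi$-mass outside this region is arbitrarily small for large $B$. Hence $\|(\pi-\tilde\pi)_+\|_1\to0$. Since $\|\tilde\pi\|_1=\int\gamma D_\varphi\to1$, it follows that $\|\pi-\tilde\pi\|_1\to0$. □

***Proposition* 11.** *Let $g$ be a fixed bounded continuous function.*

*(I) Suppose $J=1$, or suppose $J\ll J_*$ and $\mu_1\to\infty$. Then $\eta_g(Y)\to(\mathbb Eg(Z_0))^2$ and $\eta(Y)\to0$.*

*(II) Suppose $1\ll J\ll J_*$ and $v$ converges. Then $\eta(Y)\to\mathbb E\,\psi(S)$.*

*In both cases, $\int_{E_\lambda}\gamma\to0$ implies $\Pr(Y\in E_\lambda)\to0$ for measurable sets $E_\lambda$.*

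*Proof.* Regard $D_w$ as a random variable by evaluating it at $p+\varepsilon G$. We first find its limit in distribution.

Put $\hat w(\xi)=\int w(z)e(z\xi)\,dz$. Suppose that $w$ is a Schwartz function and that $\hat w$ is supported in $[-A,A]$. Poisson summation gives

$$\varepsilon\sum_nw(z_n)e(n\theta)=\sum_{a\in\mathbb Z}e\big(\lambda(\theta-a)\big)\,\hat w\big(\sqrt\lambda(\theta-a)\big).$$

Taking $\theta=k\cdot(p+\varepsilon G)$ and summing over $k$ yields

$$D_w=\sum_{\ell\in\mathcal L}c_J(k_\ell)\,e\big(\sqrt\lambda\,\ell(G)\big)\,\hat w\big(\ell(G)\big). \tag{11}$$

Only vectors with $|k_\ell|_\infty<J$ and $|\ell(G)|\le A$ contribute.

In case (I), only $\ell=0$ contributes, with probability tending to one. For $J=1$, this holds because a nonzero vector with $k_\ell=0$ has $|\ell(G)|\ge\sqrt\lambda$. Otherwise it is Lemma 9(ii). Thus $D_w\Rightarrow T_w:=\int w$.

In case (II), Lemma 9(ii) restricts (11) to the vectors $\ell=jv$, with probability tending to one. The Gaussian characteristic function shows that

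$$\big(v(G),\ \sqrt\lambda\,v(G)\bmod1\big)\Rightarrow(S,V),$$

where $V$ is uniform on $\mathbb R/\mathbb Z$ and independent of $S$. On $|v(G)|\ge\delta$, only $|j|\le A/\delta$ contribute, and $c_J(jk_v)\to1$ for these $j$. Since $S\ne0$ almost surely, letting $\delta\to0$ gives

$$D_w\Rightarrow T_w:=\sum_{j\in\mathbb Z}e(jV)\hat w(jS)=\frac1{|S|}\sum_{i\in\mathbb Z}w\Big(\frac{i-V}S\Big). \tag{12}$$

The last equality is again Poisson summation, and its right side defines $T_w$ for all $w\in\mathcal W$.

In both cases, $\mathbb ET_w=\int w$ and $\mathbb E|T_w|\le\|w\|_1$. Schwartz functions with compactly supported transform are dense in $L^1$. The $L^1$ bound in Lemma 10 therefore extends $D_w\Rightarrow T_w$ to every $w\in\mathcal W$. By linearity in $w$ and the Cramér–Wold device, $(D_\varphi,D_{g\varphi})\Rightarrow(T_\varphi,T_{g\varphi})$.

We now pass to information. The variables $D_\varphi$ are nonnegative, converge in law to $T_\varphi>0$, and have means converging to $\mathbb ET_\varphi=1$. They are therefore uniformly integrable. Lemma 10 gives $\Pr(Y\in E_\lambda)=\int_{E_\lambda}\gamma D_\varphi+o(1)$, which proves the final claim of the proposition.

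We have $|D_{g\varphi}|\le\|g\|_\infty D_\varphi$. Replacing $\pi$ by $\tilde\pi$ in (4) and optimizing pointwise thus gives, with $0/0=0$,

$$\eta_g(Y)=\mathbb E\big[D_{g\varphi}^2/D_\varphi\big]+o(1)\longrightarrow\mathbb E\big[T_{g\varphi}^2/T_\varphi\big].$$

The convergence holds because the integrand is at most $\|g\|_\infty^2D_\varphi$, which is uniformly integrable.

In case (I), the limit is $(\mathbb Eg(Z_0))^2$. In case (II), (12) shows that $T_\varphi$ is the density of $(S,-SZ_0\bmod1)$ relative to the law of $(S,V)$. It also shows that $T_{g\varphi}/T_\varphi$ is the conditional mean of $g(Z_0)$ given that pair. The limit is therefore $\mathbb E\big[\mathbb E[g(Z_0)\mid S,-SZ_0\bmod1]^2\big]$. In both cases, take $g=g_B$, let $B\to\infty$, and apply Lemma 8. □

*Proof of Theorem 1(a) and the upper bound in (b).* If $\lambda\tau\to\infty$, take $J=1$. Prop. 11 gives $\eta(Y)\to0$.

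Otherwise we are in (b) and may assume that $\lambda\tau$ is bounded. Since $\lambda\tau J_*\to\infty$, we have $J_*\to\infty$. Take

$$J=\big\lceil(J_*/(\lambda\tau))^{1/2}\big\rceil .$$

Then $1\ll J\ll J_*\lesssim\sqrt\lambda$. Props. 2 and 11 and Eq. (8) give $\eta(Y)=\Psi_\lambda+o(1)$.

It remains to show that $\eta_\tau\le\eta(Y)+o(1)$. Both choices of $J$ satisfy $\lambda J\tau\to\infty$. By (10), there is a deterministic radius $r_\lambda$ such that

$$r_\lambda\ll\min(\tau,\varepsilon),\qquad\Pr(|Y-R|>r_\lambda)\to0. \tag{13}$$

*Noise.* Translation is continuous in $L^1$, and $(Y-R)/\tau\to0$ in probability. Conditioning on the counts and $U$ shows that $(Z,R+\tau W)$ and $(Z,Y+\tau W)$ have total variation distance $o(1)$. Lemma 8 and conditional Jensen give $\eta(R+\tau W)\le\eta(Y)+o(1)$.

*Rounding.* Let $E_\lambda$ be the set of $y$ for which some recorded proportion lies within $Kr_\lambda$ of a cell boundary. Under $\gamma$, each proportion has a unimodal density bounded by $O(1/\varepsilon)$. The boundaries are $\tau$-separated, so

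$$\int_{E_\lambda}\gamma\lesssim r_\lambda(1/\tau+1/\varepsilon)\to0 .$$

By Prop. 11 and (13), $R$ and $Y$ have the same cells with probability tending to one. Lemma 8 and conditional Jensen again apply.

*Readout.* Fix $B$, and let $f=f_\lambda$ be any sequence of $(1/\tau)$-Lipschitz functions. By (13),

$$g_B(f(R))-g_B(f(Y))\to0\quad\text{in probability}. \tag{14}$$

Clipping is a contraction, so

$$
\begin{aligned}
\mathbb E(Z-f(R))^2&\ge\mathbb E\big(g_B(Z)-g_B(f(R))\big)^2\\
&=\mathbb E\big(g_B(Z)-g_B(f(Y))\big)^2+o(1)\ \ge\ \mathbb Eg_B(Z)^2-\eta_{g_B}(Y)+o(1).
\end{aligned}
$$

The recovered fraction is $1-\mathbb E(Z-f(R))^2$. By Lemma 8, it is at most $\eta(Y)+O(1/B)+o(1)$. Let $B\to\infty$. □

*Proof of Corollary 5.* Case (I) of Prop. 11 applies. The noise and rounding arguments above give $\eta_g(H)\le\eta_g(Y)+o(1)$ for every bounded continuous $g$. Hence $\mathbb E[g(Z)\mid H]\to\mathbb Eg(Z_0)$ in $L^2$.

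The likelihood ratio of the counts is

$$\Lambda=(1+h\varepsilon)^Ne^{-h\sqrt\lambda}=e^{hZ-h^2/2}+o_{\Pr}(1).$$

Both $\Lambda$ and its limit in law have mean one, so $\Lambda$ is uniformly integrable. With $g(z)=\min(B,e^{hz-h^2/2})$, it follows that $\limsup\mathbb E|\Lambda-g(Z)|\to0$ as $B\to\infty$. Therefore $\frac12\mathbb E|\mathbb E[\Lambda\mid H]-1|\to0$. This expression is the required total variation distance. □

## C Proofs of Information Recovery

One kind of construction serves all three models. Suppose $f=f_\lambda$ is uniformly bounded and has Lipschitz constant $o(1/\tau)$. A noisy or rounded output determines a point $R'$ with $|R'-R|=O_{\Pr}(\tau)$, so $f(R')-f(R)\to0$ in $L^2$. By (1), in each model,

$$\eta_\tau\ge\mathbb E\big[2Zf(R)-f(R)^2\big]-o(1). \tag{15}$$

On the plateau, we build $f$ from the congruence (2). Below $\tau_*$, we show that nearby proportions rarely come from substantially different degrees, and then interpolate.

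*Proof of the lower bound in Theorem 1(b).* We use only the assumption $\tau\ll1/\lambda$. If $\mu_1\to\infty$, then $\Psi_\lambda\to0$ and there is nothing to prove.

Suppose $v$ converges. Put $s(r)=v((r-p)/\varepsilon)$. For a fixed bounded Lipschitz function $\chi$ on $\mathbb R\times(\mathbb R/\mathbb Z)$, define

$$f(r)=\chi\big(s(r),\ \sqrt\lambda\,s(r)\bmod1\big).$$

Its Lipschitz constant is $O(\lambda)=o(1/\tau)$. By (2), $f(R)=\chi(v(X),-v(X)Z\bmod 1)$. We have $(v(X),Z)\Rightarrow(S,Z_0)$, and $Z$ is uniformly integrable. The right side of (15) thus tends to

$$\mathbb E\big[2Z_0\,\chi(S,-SZ_0\bmod1)-\chi(S,-SZ_0\bmod1)^2\big].$$

Bounded Lipschitz functions are dense in $L^2$ of the law of this pair. The supremum over $\chi$ is therefore the limit in (8). □

*Proof of Theorem 1(c).* Put $J=J_*\min\{(\tau_*/\tau)^{1/2},\log\lambda\}$. Then $J\gg J_*$ and $\lambda J\ll1/\tau$. If $d\ge2$, (5) gives $J_*\lesssim\lambda^{1/4}$, so $J\le\sqrt\lambda$ for large $\lambda$.

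Fix $0<\delta<1\le B$. A count state $(n,c)$ with $n\ge1$ has coordinates $z=z_n$, $r=c/n$, and $x=(r-p)/\varepsilon$. Call it *central* if $|z|\le B$ and $|x|\le B$. By the local limit theorems, each central state has probability $O(\varepsilon^{d+1})$. Call a central state *ambiguous* if some central state $(n',c')$ satisfies

$$|r-r'|\le1/(\lambda J),\qquad|z-z'|>\delta .$$

We show that the ambiguous states have total probability $o(1)$.

For an ambiguous state, write $(m,u)=\pm(n'-n,c'-c)$, with the sign chosen so that $m>0$. For large $\lambda$,

$$t:=m\varepsilon\in[\delta,2B],\qquad|mr-u|=n'|r-r'|\le2/J. \tag{16}$$

*Three or more categories.* For $\ell=(k,\sqrt\lambda(k\cdot p-a))\in\mathcal L$,

$$t\,\ell(x)=m(k\cdot r-a)=(k\cdot u-ma)+k\cdot(mr-u).$$

The first term on the right is an integer. Hence

$$\|\ell\cdot t(x,1)\|_{\mathbb Z}\le2|\ell|/J\qquad\text{for every }\ell\in\mathcal L. \tag{17}$$

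Choose linearly independent $v_1,\dots,v_K\in\mathcal L$ with $|v_i|=\mu_i$, and let $q$ attain the minimum in (3). Let $E\subset\mathbb R^d$ be the open $1/J$-neighborhood of the $x$-coordinates of all ambiguous states.

Take $\tilde x\in E$, a corresponding pair $(x,t)$, and any $\tilde t\in[t,t+1/J]$. Then $|\tilde t(\tilde x,1)-t(x,1)|\lesssim1/J$. By (17), there is a constant $c_2$ such that $\tilde t(\tilde x,1)$ lies in

$$\mathcal T=\big\{\xi\in\mathbb R^K:\ |\xi|\le c_2,\ \ \|v_i\cdot\xi\|_{\mathbb Z}\le c_2\mu_i/J\ \text{ for }i\le q\big\}.$$

The map $(\tilde x,\tilde t)\mapsto\tilde t(\tilde x,1)$ is injective for $\tilde t>0$, and its Jacobian is $\tilde t^{\,d}\ge\delta^d$. Therefore

$$\mathrm{vol}(\mathcal T)\ge\delta^d\,\mathrm{vol}(E)/J .$$

To bound $\mathrm{vol}(\mathcal T)$ from above, use the coordinates $v_i\cdot\xi/\mu_i$. By (5), this linear change of variables has absolute determinant at least $\sqrt\lambda/(\mu_1\cdots\mu_K)\gtrsim1$. Each coordinate lies in $[-c_2,c_2]$. For $i\le q$, it also lies within $c_2/J$ of $\mu_i^{-1}\mathbb Z$. Since $\mu_i\ge1$, this confines it to a set of length $O(\mu_i/J)$. Consequently,

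$$\mathrm{vol}(E)\lesssim J\prod_{i\le q}\frac{\mu_i}J=\Big(\frac{J_*}J\Big)^{q-1}\to0 .$$

At a fixed central $n$, the possible values of $x$ lie on a grid of spacing $1/(n\varepsilon)\ge\varepsilon/2$. The open balls of radius $\varepsilon/4$ around the ambiguous values are disjoint. They lie in $E$ because $\varepsilon\le1/J$. Each central $n$ therefore has $O(\mathrm{vol}(E)\varepsilon^{-d})$ ambiguous states. There are $O(1/\varepsilon)$ central values of $n$, so the total probability is $O(\mathrm{vol}(E))=o(1)$.

*Two categories.* Here $J_*=\mu_1\mu_2\ge\sqrt\lambda$, so $\theta:=4\sqrt\lambda/(\delta J)\to0$. Write $u/m=a/b$ in lowest terms. For large $\lambda$, (16) implies

$$b\le2B\sqrt\lambda,\qquad|a/b-p|\le(B+1)\varepsilon,\qquad|c-na/b|\le\theta .$$

The first two conditions allow $O(1)$ numerators for each $b$. Fix $a/b$. The central values of $n$ are covered by $O(\sqrt\lambda/b)$ blocks of $b$ consecutive integers. Each block contains at most $2\theta b+1$ values with $\|na/b\|_{\mathbb Z}\le\theta$. Each such $n$ determines $c$ once $\theta<1/2$. The ambiguous states thus have probability at most a constant times

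$$\frac1\lambda\sum_{b\le2B\sqrt\lambda}\sqrt\lambda\,\Big(\theta+\frac1b\Big)\lesssim\theta+\frac{\log\lambda}{\sqrt\lambda}\to0 .$$

*The readout.* Let $\mathcal S$ be the set of central states that are not ambiguous. Following the extension formula of McShane (1934), define

$$f(r)=\min\Big\{B,\ \min_{(n',c')\in\mathcal S}\big(z'+2B\lambda J\,|r-r'|\big)\Big\}.$$

Then $|f|\le B$, and $f$ has Lipschitz constant at most $2B\lambda J=o(1/\tau)$.

Consider a state in $\mathcal S$. Its own term gives $f(r)\le z$. Terms with $|r-r'|\le1/(\lambda J)$ are at least $z-\delta$, because the state is not ambiguous. All other terms are at least $B$. Hence $|f(R)-Z|\le\delta$ on $\mathcal S$. The central limit theorem and uniform integrability of $Z^2$ give

$$\limsup\mathbb E(Z-f(R))^2\le\delta^2+\mathbb E\big[(|Z_0|+B)^2\,\mathbf 1\{|Z_0|>B\text{ or }|G|>B\}\big],$$

where $G$ has the limiting covariance. The right side tends to zero as $\delta\to0$ and $B\to\infty$. Eq. (15) now gives $\eta_\tau\to1$. □

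## D Proofs for Fixed Compositions

At a fixed composition, the bounded vectors of $\mathcal L$ are eventually exact relations. A Diophantine condition bounds how short the other vectors can be.

*Proof of Proposition 3.* By (5), the term $q=K$ in (3) has order $\lambda^{1/(2d)}$. It is the only term when $K=2$. Since $\mu_1\ge1$, we also have

$$1\le\mu_2\le J_*\le\mu_1\mu_2. \tag{18}$$

This proves (i).

Fix $Q$. A lattice vector of length at most $Q$ has $|k|\le Q$ and $|k\cdot p-a|\le Q\varepsilon$. Only finitely many $k$ are possible, so for large $\lambda$ this forces $k\cdot p=a$. Conversely, each exact relation gives a vector $(k,0)\in\mathcal L$ for every $\lambda$. Hence $\mu_i$ is bounded for $i\le\rho$ and tends to infinity for $i>\rho$. With (18), this proves (ii) and the first part of (iii). If $\rho=1$, then eventually $v=\pm(k_0,0)$, which proves the rest of (iii).

For (iv), put $\omega=d+1/(d-1)$, so that $1+\omega=d^2/(d-1)$. A lattice vector with $k\neq0$ has length at least a constant times

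$$\max\{|k|,\sqrt\lambda\,|k|^{-\omega}\}\ge\lambda^{1/(2(1+\omega))}.$$

A nonzero vector with $k=0$ has length at least $\sqrt\lambda$. Thus $\mu_1\gtrsim\lambda^{(d-1)/(2d^2)}$. For $2\le q\le d$,

$$(\mu_1\cdots\mu_q)^{1/(q-1)}\ge\mu_1^{d/(d-1)}\gtrsim\lambda^{1/(2d)}.$$

Together with the term $q=K$, this gives $J_*\asymp\lambda^{1/(2d)}$.

Finally, the set of $p\in[0,1]^d$ with $\|k\cdot p\|_{\mathbb Z}<|k|^{-\omega}$ has measure at most $2|k|^{-\omega}$. These measures are summable over $k\ne0$ because $\omega>d$. By Borel–Cantelli, almost every $p$ lies in only finitely many of the sets. Almost every $p$ also has $\rho=0$, so the finitely many exceptions can be absorbed into the constant. □

**Oscillating compositions.** Let $K\ge3$ and $\tau=\lambda^{-\alpha}$ with $1<\alpha<1+1/(2d)$. In the open simplex, consider the sets

$$\bigcup_{\lambda\ge j}\{p:\tau/\tau_*<1/j\},\qquad\bigcup_{\lambda\ge j}\{p:\tau/\tau_*>j,\ \mu_1>j\},\qquad j=1,2,\dots,$$

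where $\lambda$ ranges over integers. They are open because the successive minima are continuous in $p$. By Prop. 3, each set of the first kind contains every rational $p$, and each set of the second kind contains almost every $p$. The intersection of all these sets is therefore residual. At any point of it, Thm. 1(c) gives a subsequence with $\eta_\tau\to1$. Thm. 1(b) and Prop. 2 give another with $\eta_\tau\to0$.

## E Proof for Piecewise Affine Readouts

After clipping, a function with few affine pieces has small total variation. It can change rapidly only on a small set, which the smoothed observation $Y$ rarely visits.

*Proof of Theorem 7.* Put $\tau=\varepsilon/P$. The readout argument in App. B used the Lipschitz bound only to obtain (14). For the upper bounds, it thus suffices to prove (14) for any sequence of functions $f$ with at most $P$ pieces.

The function $g_B\circ f$ is bounded by $B$ and monotone on each piece. Its total variation, including jumps, is at most $4BP$. Let $\Omega(y)$ be its variation on $[y-r_\lambda,y+r_\lambda]$, with $r_\lambda$ as in (13). Then $\int\Omega\le8BPr_\lambda$, so

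$$\int\gamma\,\Omega\lesssim Pr_\lambda/\varepsilon=r_\lambda/\tau\to0 .$$

Markov's inequality and the last claim of Prop. 11 give $\Omega(Y)\to0$ in probability. Together with (13), this proves (14).

In both lower-bound regimes, $P\to\infty$. Take a bounded function $f$ from App. C, with Lipschitz constant $o(1/\tau)$. Choose $A_\lambda\to\infty$ slowly enough that $A_\lambda\tau\,\mathrm{Lip}(f)\to0$. Divide $[p-A_\lambda\varepsilon,p+A_\lambda\varepsilon]$ into $P-2$ equal intervals. Interpolate $f$ linearly between their endpoints, and extend it by constants outside.

The resulting function is bounded and has at most $P$ pieces. It differs from $f$ by $o(1)$ uniformly on the interval, which contains $R$ with probability tending to one. It therefore recovers the same fraction as $f$, up to $o(1)$. The final statement of the theorem follows from $\tau_*\asymp\lambda^{-3/2}$ and Props. 2 and 3(iii). □
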